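\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tr}{\mathrel{\triangleright}}
\newcommand{\dis}{\mathrel{\#}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Sel}{\mathit{Sel}}

\title{Complete Trigger Selection in Satisfiability modulo\\ First-order Theories with Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a set of first-order clauses with equality, given to an SMT solver that uses congruence closure and trigger-based instantiation. We add one rule to the Superposition calculus and show that the clauses and triggers obtained by saturating $T$ are complete: if the solver halts without a contradiction, its ground input is satisfiable modulo $T$. The saturation does not depend on the input, and it may use any selection of negative literals and the full redundancy criterion. It need not be finite. When infinite saturations are admitted, the criterion is necessary as well as sufficient. This extends a theorem of Lynch and Miner, which excludes equality and restricts both selection and redundancy, and whose statement we also correct. For a finite set of constant-free guarded clauses with equality, a finite saturation can always be computed. The solver is then a decision procedure, and for a fixed theory it creates polynomially many instances.
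\end{abstract}

\section{Introduction}

An SMT solver usually treats a quantified axiom by $E$-matching \cite{simplify,ematching}. The axiom carries a \emph{trigger}, and it is instantiated when the trigger matches existing ground terms modulo the current equalities. When the matches run out, the solver normally answers ``unknown''. A set of triggers is \emph{complete} if the solver may safely answer ``satisfiable'' at that point.

Lynch and Miner \cite{LM} obtain complete triggers from saturation. They saturate the theory under Resolution and use the selected literals as triggers. Their theorem has three restrictions. Equality may occur neither in the theory nor in the ground input. The selection function must satisfy a validity condition, which among other things makes the selected literals contain all variables. Only tautologies and subsumed clauses may be discarded. They leave equality, general redundancy and specialized theories as open problems. Han and Lynch \cite{HL} have since treated theories of unit equations and disequations. Their method performs Superposition modulo the current ground model, so non-ground inferences continue while the solver runs.

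In this paper we remove all three restrictions, for arbitrary clauses, and still do all non-ground reasoning before the input is known. Two examples show what equality changes. Capital letters are universally quantified variables.

\begin{example}\label{ex:unit}
\[ g(s(X),X) \qquad\qquad \neg g(X,X) \]
\end{example}

This theory is taken from \cite{LM}, where its two literals are the triggers. The input $s(a)\approx a$ contradicts the theory, but it contains no $g$, so neither trigger fires. Here it is enough to make $s(X)$ the trigger of the first clause. In the next theory, no such repair is possible.

\begin{example}\label{ex:hard}
\[ C_1:\ p(f(X),Y) \qquad C_2:\ \neg p(h(X),Y)\vee q(Y) \qquad C_3:\ \neg q(k(Y)) \]
\end{example}

Under a Knuth--Bendix ordering with unit weights, the first literal of each clause is the maximum. There are no inferences, so the theory is saturated. The input $f(a)\approx h(a)$ is unsatisfiable modulo the theory, as one sees by putting $k(a)$ for $Y$. But any trigger for $C_3$ made of its literal or its non-variable subterms contains $k$, and instantiating $C_1$ and $C_2$ with existing terms never creates $k$. So $C_3$ is never used, and the contradiction is never found. Ordinary saturation is therefore not enough. What is missing is the consequence $f(X)\not\approx h(Z)$.

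We find such consequences with a rule called \emph{Abstraction}. It assumes that a subterm or literal of a clause is known to the ground solver, and records this assumption in a constraint. Once a constraint binds all variables of its clause, it can serve as a trigger, and the clause can leave the saturation. We prove the following.

\begin{enumerate}
\item Clauses with triggers are complete for a theory if and only if they are the trigger part of a possibly infinite saturation under Superposition and Abstraction (Theorem~\ref{thm:main}). Any selection of negative literals and the full redundancy criterion may be used.
\item If a theory is saturated in the ordinary sense, and one Abstraction always binds all variables, then no further saturation is needed (Corollary~\ref{cor:plain}).
\item The theorem of \cite{LM} is false as stated for some valid selection functions. A corrected version follows from ours (Corollary~\ref{cor:LM}). Their question about general redundancy has a positive answer for their two basic kinds of selection function, and a negative answer in general.
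\item Under a stable infiniteness assumption, the answer ``satisfiable'' stays correct in combination with a specialized theory over disjoint symbols (Corollary~\ref{cor:comb}).
\item For finite sets of constant-free guarded clauses with equality, the saturation terminates under a suitable ordering and selection. The solver then halts after polynomially many instances, for a fixed theory (Theorem~\ref{thm:guarded}).
\end{enumerate}

Section 2 fixes notation and Section 3 gives the inference rules. Section 4 contains the completeness theorem and its corollaries, and Section 5 treats termination and complexity. Section 6 discusses earlier work, including the origins of our techniques, and Section 7 concludes. The appendix works out lists, arrays and sets.

\section{Preliminaries}

We use a countable signature with finitely many sorts. Each sort is an \emph{equality sort} or a \emph{free sort}, and equations $s\approx t$ are formed only on equality sorts. A function symbol is an \emph{operator} if its result sort is an equality sort, and a \emph{constructor} otherwise. Every free sort has a constant. Ordinary logic with equality is the case with no free sorts. The setting of \cite{LM} is the case of a single sort, which is free.

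A clause is a multiset of literals, equations are unordered, and $\bot$ is the empty clause. A \emph{theory} $T$ is a set of nonempty clauses. The operators occurring in $T$ are the \emph{theory operators}. Ground inputs may also contain other symbols. An equality sort is \emph{flat} if it is not the result sort of a theory operator.

We describe the knowledge of a ground solver with \emph{names}, which stand for congruence classes. They are new constants, countably infinitely many for each equality sort, and they are not counted as operators. A \emph{value} is a term built from names and constructors. A \emph{pattern} is a term built from variables and constructors. So at an equality sort, a value is a name and a pattern is a variable.

\begin{definition}
A \emph{state} $M$ consists of a set of names, with at least one of each equality sort, and a set of \emph{facts} of the forms
\[ f(\bar v)\to a, \qquad p(\bar v), \qquad \neg p(\bar v), \qquad a\dis b. \]
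Here $f$ is an operator, $a$ and $b$ are names of $M$, and $\bar v$ are values over the names of $M$. Each $f(\bar v)$ has at most one fact, and no atom occurs with both signs. The fact $a\dis b$ is present exactly when $a$ and $b$ are distinct names of the same sort.
\end{definition}

An \emph{extension} of $M$ is a structure that satisfies its facts, where $\to$ is read as equality and $\dis$ as disequality. Every state has an extension, with the values as its domain. We write $N\models_M C$ if $C$ holds in every extension of $M$ that satisfies $N$. An \emph{$M$-term} is a ground term built from names of $M$, constructors and theory operators.

An \emph{item} is a ground atom $p(\bar t)$ or a ground term of an equality sort. We fix a well-ordering $\succ$ of the items with the following properties, where $u[s]$ is an item and $s,t$ have the same equality sort.
\begin{itemize}
\item[(O1)] If $s\succ t$ then $u[s]\succ u[t]$.
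\item[(O2)] If $s$ is a proper subterm of $u[s]$ then $u[s]\succ s$.
\item[(O3)] Names are smaller than all other items.
\end{itemize}
Lexicographic path orderings and Knuth--Bendix orderings qualify if names get the lowest precedence and weight. If all sorts are free, every well-ordering of the atoms qualifies. The literals $A$, $\neg A$, $s\approx t$ and $s\not\approx t$ are compared as the multisets $\{A\}$, $\{A,A\}$, $\{s,t\}$ and $\{s,s,t,t\}$. Clauses are compared as multisets of literals.

A \emph{condition} has the form of a fact, with patterns in place of values and variables in place of names. A \emph{constrained clause} $H\tr C$ consists of a finite set $H$ of conditions, its \emph{constraint}, and a clause $C$, its \emph{body}. It contains no names, and all its operators are theory operators. Its logical meaning is the clause $\neg H\vee C$, where $\neg H$ is the disjunction of the negated conditions. A clause of $T$ has an empty constraint.

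If $\theta$ maps the variables of $H\tr C$ to $M$-terms and $H\theta\subseteq M$, then $C\theta$ is an \emph{$M$-instance} of $H\tr C$. Such a $\theta$ necessarily maps the variables of $H$ to values. For a set $N$ of constrained clauses, $N_M$ is the set of all their $M$-instances, and $N_M^{\prec C}$ is the set of those smaller than $C$.

\begin{definition}
$H\tr C$ is a \emph{trigger clause} if each variable of $C$ occurs in $H$ or has a flat sort. Let $P$ be a set of trigger clauses.
\begin{enumerate}
\item A state $M$ is \emph{$P$-closed} if $\models_M C$ for all $C\in P_M$.
\item $P$ is \emph{sound} for $T$ if its members are consequences of $T$.
\item $P$ is \emph{complete} for $T$ if every $P$-closed state has an extension that is a model of $T$.
\end{enumerate}
\end{definition}

\section{Inference System}

We first describe the solver. Its input is a finite set $G_0$ of ground clauses. By adding clauses $c\approx c$, we assume that $G_0$ contains a term of each equality sort. The \emph{generation} of a ground term is $0$ if the term occurs in $G_0$. Otherwise it is one more than the greatest generation of an argument, or $1$ for a constant.

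A \emph{ground model} of a set $G\supseteq G_0$ of ground clauses is a pair $(J,K)$. Here $J$ is a structure, and $K$ is a set of literals over the atoms of $G$ that are true in $J$ and include a literal of each clause of $G$. The terms of $G$ of equality sort, including subterms, fall into classes according to their meaning in $J$. We give each class its own name. For a term $t$ of $G$, let $\val(t)$ be the name of its class if $t$ has an equality sort, and let $\val(c(\bar t))=c(\val(\bar t))$ for a constructor $c$.

The \emph{state of the ground model} has these names and their $\dis$-facts. It has the fact $f(\val(\bar t))\to\val(f(\bar t))$ for each term $f(\bar t)$ of $G$ with $f$ an operator. It also has the predicate literals of $K$, with $\val$ applied to their arguments. This is a state, because terms with the same value are equal in $J$. The \emph{representative} of a name is a term of least generation in its class, with ties broken by a fixed enumeration of terms.

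\medskip
\textbf{Instantiation:}
\[ \frac{H\tr C}{(\neg H\vee C)\hat\theta} \]
where (1) $H\tr C\in P$, (2) $\theta$ defines an $M$-instance of it, for the state $M$ of the ground model, and (3) $\hat\theta$ is $\theta$ with each name replaced by its representative.
\medskip

Finding $\theta$ is $E$-matching with trigger $H$. Unbound variables of flat sort range over the existing classes. Without equality, this is the Instantiation rule of \cite{LM}.

The solver works in rounds, starting with $G=G_0$. If $G$ is unsatisfiable, it answers ``unsatisfiable''. Otherwise it picks any ground model. If all conclusions of Instantiation are already in $G$, it answers ``satisfiable''. Otherwise it adds them to $G$ and starts a new round.

We now give the rules that compute $P$ from $T$. They act on a second set $Q$ of constrained clauses. Each member of $Q$ comes with a possibly empty set of \emph{selected} occurrences of negative literals in its body. The selection is arbitrary. Premises are renamed apart. The last premise of a rule is its \emph{main} premise, and the other one, if any, is its \emph{side} premise. The letters $A$ and $B$ denote predicate atoms.

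\medskip
\textbf{Superposition:}
\[ \frac{H'\tr\Delta\vee l\approx r \qquad H\tr\Gamma\vee L[u]}{(H,H'\tr\Gamma\vee\Delta\vee L[r])\sigma}
\qquad \sigma=mgu(l,u),\ u\text{ not a variable} \]

\textbf{Resolution and Factoring:}
\[ \frac{H'\tr\Delta\vee A \qquad H\tr\Gamma\vee\neg B}{(H,H'\tr\Gamma\vee\Delta)\sigma}
\qquad
\frac{H\tr\Gamma\vee B\vee A}{(H\tr\Gamma\vee A)\sigma}
\qquad \sigma=mgu(A,B) \]

\textbf{Equality Resolution and Equality Factoring:}
\[ \frac{H\tr\Gamma\vee s\not\approx s'}{(H\tr\Gamma)\sigma}
\qquad
\frac{H\tr\Gamma\vee s'\approx t'\vee s\approx t}{(H\tr\Gamma\vee s'\approx t'\vee t\not\approx t')\sigma}
\qquad \sigma=mgu(s,s') \]

\textbf{Abstraction:} Given $H\tr C$, perform one of the steps below on each selected literal. If nothing is selected, perform one step on one literal. The possible steps on a literal $L$ are:
\begin{itemize}
\item[(a)] Replace an occurrence of $f(\bar t)$ in $L$, where $f$ is an operator and $\bar t$ are patterns, by a fresh variable $Y$. Add $f(\bar t)\to Y$ to $H$.
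\item[(b)] If $L$ is a predicate literal whose arguments are patterns, delete it and add its complement to $H$.
\item[(c)] If $L$ is an equation $X\approx Y$ between variables, delete it and add $X\dis Y$ to $H$.
\end{itemize}

The first five rules are the usual ones \cite{BG,NR}, with constraints inherited. An inference is discarded if $\sigma$ maps a variable of a constraint to a term that is not a pattern.

We state the ordering restrictions on ground instances. Under a ground substitution $\theta$, a literal of a body is \emph{eligible} if it is selected, or if nothing is selected and its instance is a largest literal. A position is \emph{eligible} if it lies in an eligible predicate literal, or in the strictly larger side of an eligible equation or disequation. An \emph{$M$-instance of an inference} is given by a substitution $\theta$ into $M$-terms under which the following hold.
\begin{enumerate}
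\item The expressions unified by $\sigma$ are equal, and the constraint of the conclusion is contained in $M$.
\item The last literal shown in the main premise is eligible. In Abstraction, every literal treated is eligible. The positions of $u$, of $s$ in Equality Factoring, and of the terms replaced in step (a) are eligible.
\item In Superposition, if $L$ is positive then it is strictly largest.
\item The side premise has no selected literal, its last literal is strictly largest, and its body is smaller than that of the main premise. In Superposition, $l\theta\succ r\theta$.
\end{enumerate}
By the premises and conclusion of such an instance we mean the instantiated bodies.

\begin{lemma}\label{lem:rules}
The conclusion of each inference is a consequence of its premises. In an $M$-instance, the conclusion is smaller than the main premise.
\end{lemma}

\begin{proof}
The first five rules are sound as usual, and each Abstraction step preserves the logical meaning of a constrained clause.

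In an $M$-instance, literals of the main premise are deleted or replaced by smaller ones. In Resolution, the literals of $\Delta$ are below $A\prec\neg A$. In Superposition, $L[r]\prec L[u]$ by (O1), and the literals of $\Delta$ are below $l\approx r$. Moreover $(l\approx r)\preceq L[u]$. This follows from restrictions 3 and 4 if $L$ is a positive equation, and from (O2) otherwise. In Equality Factoring, $t'\preceq t\prec s$. In step (a), a term is replaced by a name, so (O3) and (O1) apply.
\end{proof}

\begin{definition}\label{def:sat}
Let $P$ be a set of trigger clauses, and $Q$ a set of constrained clauses with nonempty bodies. The pair $(P,Q)$ \emph{saturates} $T$ if the following hold for every $P$-closed state $M$.
\begin{itemize}
\item[(S1)] $Q_M\models_M C$ for every $C\in T_M$.
\item[(S2)] If an $M$-instance of an inference from $Q$ has main premise $C$ and conclusion $D$, then $Q_M^{\prec C}\models_M D$.
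\end{itemize}
\end{definition}

Condition (S2) is the standard redundancy criterion \cite{BG}, made more liberal in that the facts of $M$ and the instances of $P$ may be used whatever their size. Members of $P$ take part in no inferences.

There is no need to enumerate states. By Lemma~\ref{lem:rules}, an inference satisfies (S2) for all $P$-closed $M$ as soon as its conclusion is in $P$ or $Q$. So we can start with $Q=T$ and $P=\emptyset$, and add the conclusion of each inference that is not recognized as redundant. A conclusion may go into $P$ if it is a trigger clause, and it must go there if its body is empty. The other conclusions go into $Q$. If this process stops, then $(P,Q)$ saturates $T$, and $P$ is finite and sound.

\begin{example}\label{ex:run}
We saturate Example~\ref{ex:hard}, with one equality sort and nothing selected. Abstraction on $C_1$ and $C_2$, followed by Resolution between the results, adds three clauses to $Q$:
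\begin{align*}
C_4:&\quad f(X)\to U\tr p(U,Y)\\
C_5:&\quad h(Z)\to U\tr \neg p(U,Y)\vee q(Y)\\
C_6:&\quad f(X)\to U,\ h(Z)\to U\tr q(Y)
\end{align*}
Abstraction on $C_3$, $C_4$ and $C_5$, and Resolution between $C_6$ and $C_3$, give the members of $P$:
\begin{align*}
&k(Y)\to V\tr\neg q(V) && f(X)\to U,\ \neg p(U,Y)\tr\bot\\
&h(Z)\to U,\ p(U,Y)\tr q(Y) && f(X)\to U,\ h(Z)\to U\tr\bot
\end{align*}
The last one is the missing consequence $f(X)\not\approx h(Z)$. Because of it, $C_6$ has no instance in a $P$-closed state. Resolving $C_1$ with $C_5$, or $C_4$ with $C_2$, would map $U$ to a term that is not a pattern. So $(P,Q)$ saturates the theory.
\end{example}

\section{Completeness Proof}

We adapt the model construction of Bachmair and Ganzinger \cite{BG}. Our construction starts from the facts of a state, and it is never allowed to contradict them. Abstraction accounts for every place where one of these facts gets in the way.

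Fix a state $M$ and a set $Q$ of constrained clauses with nonempty bodies. A convergent ground rewrite system and a set of atoms together define an interpretation. An equation is true if its sides have the same normal form, and a predicate atom is true if its normal form is in the set.

\begin{definition}
We proceed by induction on $C\in Q_M$. Let $R_C$ consist of the facts $f(\bar v)\to a$ of $M$ with $f$ a theory operator, and the rules produced by clauses smaller than $C$. Let $W_C$ consist of the facts $p(\bar v)$ of $M$, and the atoms produced by clauses smaller than $C$. Let $I_C$ be the interpretation defined by $R_C$ and $W_C$.

Suppose that $C=\Delta\vee L$ is an $M$-instance of a member of $Q$ with no selected literal, that $C$ is false in $I_C$, and that $L$ is positive and strictly largest.
\begin{enumerate}
\item If $L$ is a predicate atom $A$, then $C$ \emph{produces} $A$, provided that $A$ is $R_C$-irreducible and $\neg A\notin M$.
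\item If $L$ is $l\approx r$ with $l\succ r$, then $C$ \emph{produces} $l\to r$, provided that $l$ is $R_C$-irreducible and not a name, and $\Delta$ has no literal $l\approx r'$ with $I_C\models r\approx r'$.
\end{enumerate}
No other clause produces anything. Let $R$, $W$ and $I$ be defined like $R_C$, $W_C$ and $I_C$, using all produced rules and atoms.
\end{definition}

These rewrite systems are convergent. They terminate because all rules decrease in $\succ$. Each left side has an operator at its root, so values are irreducible. A produced left side is irreducible by the rules of $M$ and by earlier rules, and later rules have strictly larger left sides. Hence no left side occurs in the left side of another rule, and there are no critical pairs.

We regard $I$ as a structure whose elements are the $R$-normal $M$-terms. Operators that are not theory operators follow the facts of $M$, and are arbitrary elsewhere.

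\begin{lemma}\label{lem:model}
Let $C\in Q_M$, and let $m$ be its largest item.
\begin{enumerate}
\item $I$ is an extension of $M$.
\item Items below $m$ have the same normal form under $R_C$ and $R$. Atoms below $m$ have the same truth value in $I_C$ and $I$.
\item If $C=\Delta\vee L$ produces a rule or atom from $L$, then $L$ is true in $I$ and $\Delta$ is false in $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Values are irreducible, so distinct names stay distinct. The operator facts and positive facts hold by construction. If $\neg A\in M$, then $A$ is irreducible, is not in $M$, and is never produced.

(2) A clause $D\succeq C$ can only produce an atom or a left side that is $\succeq m$. By (O1) and (O2), rewriting an item below $m$ involves only items below $m$.

(3) A produced equation is true in $I$. A produced atom is true because, by (O2), no later rule reduces it. A literal of $\Delta$ whose items are all below $m$ stays false by (2). Any other literal of $\Delta$ has the form $l\approx r'$, where $L$ is $l\approx r$ and $r'\prec r\prec l$. Then $r\approx r'$ is false in $I_C$, and so false in $I$ by (2). Therefore $l\approx r'$ is false in $I$.
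\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be a theory, with or without equality, and let $P$ be a set of trigger clauses. Then $P$ is complete for $T$ if and only if there is a possibly infinite set $Q$, with some selection, such that $(P,Q)$ saturates $T$.
\end{theorem}

\begin{proof}
Suppose that $(P,Q)$ saturates $T$, and let $M$ be $P$-closed. It suffices to show $I\models Q_M$. Then $I\models T_M$ by (S1) and Lemma~\ref{lem:model}(1), and $I\models T$ because every element of $I$ is denoted by an $M$-term.

Assume instead that $C$ is the smallest member of $Q_M$ that is false in $I$. Write $C=C'\theta$, where $H\tr C'\in Q$ and $H\theta\subseteq M$. By (S2) and minimality,
\begin{equation}\tag{$*$}
\text{every $M$-instance of an inference from $Q$ with main premise $C$ has a conclusion true in $I$.}
\end{equation}

For each variable $X$ of $C'$, the term $X\theta$ is $R$-irreducible. If $X$ occurs in $H$, this holds because $X\theta$ is a value. Otherwise, reducing $X\theta$ would give a smaller $M$-instance that is still false in $I$.

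Consider the selected literals of $C'$ or, if there are none, one literal whose instance is largest. We show that each such literal $L$ admits an Abstraction step whose new condition lies in $M$, under $\theta$ extended to the fresh variable if there is one.

We use the following observation several times. Suppose that the predicate atom, or the strictly larger side, of $L\theta$ is reducible by a rule $l\to r$ of $R$. Suppose also that $L\theta$ is strictly largest if it is positive, and that the rule is in $R_C$ if $L$ is a positive equation. \emph{Then step (a) applies.} Indeed, since $\theta$ is irreducible, $l=u\theta$ for a non-variable subterm $u$ of $L$ at an eligible position. Suppose the rule was produced by a clause $\Delta\vee l\approx r$. That clause is smaller than $C$, by assumption if $L$ is a positive equation, and because $(l\approx r)\prec L\theta$ otherwise. So Superposition has an $M$-instance with main premise $C$. Its conclusion is false in $I$ by Lemma~\ref{lem:model}(3), contrary to $(*)$. The rule is therefore a fact $f(\bar v)\to a$ of $M$. Then $u=f(\bar t)$ with $\bar t\theta=\bar v$, so $\bar t$ are patterns. We apply step (a) to $u$ and map the fresh variable to $a$.

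\textbf{Case 1:} $L\theta$ is $s\not\approx t$, with $s\succeq t$.

If $s=t$, Equality Resolution contradicts $(*)$. So $s\succ t$. The two terms have the same normal form, so $s$ is reducible, and step (a) applies.

\textbf{Case 2:} $L\theta$ is $\neg A$, for a predicate atom $A$.

If $A$ is reducible, step (a) applies. Otherwise $A\in W$. If $A$ had been produced, Resolution with the producing clause would contradict $(*)$, by Lemma~\ref{lem:model}(3). So $A\in M$. The arguments of $A$ are then values, those of $L$ are patterns, and step (b) applies.

\textbf{Case 3:} $L\theta$ is a predicate atom $A$.

Nothing is selected. The atom $A$ occurs only once in $C$, since otherwise Factoring contradicts $(*)$. So $A$ is strictly largest. If $A$ is reducible, step (a) applies. If not, then $A\notin W$, and $C$ is false in $I_C$ by Lemma~\ref{lem:model}(2). But $C$ did not produce $A$. Hence $\neg A\in M$, and step (b) applies.

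\textbf{Case 4:} $L\theta$ is $s\approx t$, with $s\succeq t$.

Nothing is selected, and $s\succ t$ because the literal is false. If $s$ is a name, so is $t$, by (O3). Both sides of $L$ are then variables and $s\dis t\in M$, so step (c) applies.

Now let $s$ not be a name. No other literal of $C$ has the form $s\approx t'$ with $I\models t\approx t'$, since otherwise Equality Factoring contradicts $(*)$. In particular, $L\theta$ is strictly largest. By Lemma~\ref{lem:model}(2), there is no such literal with $I_C\models t\approx t'$ either. Suppose $s$ were $R_C$-irreducible. The literals of $C$ that contain $s$ have the form $s\approx t'$ with $t'\prec s$, so they would be false in $I_C$. The other literals are false in $I_C$ by Lemma~\ref{lem:model}(2). Then $C$ would produce $s\to t$ and be true in $I$. So $s$ is $R_C$-reducible, and step (a) applies.

The steps we have found form an $M$-instance of Abstraction with main premise $C$. Its conclusion arises from $C$ by deleting literals and replacing terms by names equal to them in $I$. It is therefore false in $I$, which contradicts $(*)$. This proves that $P$ is complete.

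Conversely, suppose that $P$ is complete. Fix any selection. Let $Q$ be the least set that contains $T$ and every conclusion with nonempty body of an inference from $Q$. Then (S1) holds, and (S2) holds for these inferences by Lemma~\ref{lem:rules}. Any remaining inference has a conclusion $H\tr\bot$, which is a consequence of $T$. A $P$-closed state $M$ has an extension satisfying $T$, so $H\theta\subseteq M$ is impossible. Thus the inference has no $M$-instance, and $(P,Q)$ saturates $T$.
\end{proof}

Next we pass from states to runs of the solver.

\begin{lemma}\label{lem:solver}
Let $M$ be the state of a ground model of a possibly infinite set $G$. Then every extension of $M$ satisfies $G$. If all conclusions of Instantiation are in $G$, then $M$ is $P$-closed.
\end{lemma}

\begin{proof}
By induction, each term $t$ of $G$ equals $\val(t)$ in every extension. So the literals of $K$ hold there, and hence $G$ does. In particular, each name equals its representative. If $H\theta\subseteq M$ and $(\neg H\vee C)\hat\theta\in G$, every extension therefore satisfies $C\theta$.
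\end{proof}

\begin{corollary}\label{cor:solver}
Let $(P,Q)$ saturate $T$, with $P$ finite and sound. For every input $G_0$ and every choice of ground models, an answer given by the solver is correct for $T\cup G_0$. If $T\cup G_0$ is unsatisfiable, the solver halts.
\end{corollary}

\begin{proof}
``Unsatisfiable'' is correct by soundness. ``Satisfiable'' is correct by Lemma~\ref{lem:solver} and Theorem~\ref{thm:main}.

Consider an infinite run, with clause sets $G_n$ and ground models $(J_n,K_n)$. Fix a nonprincipal ultrafilter on the rounds. Let $J$ be the ultraproduct of the $J_n$, and let $K$ consist of the literals that lie in $K_n$ for almost all $n$, in the sense of the ultrafilter. Then $(J,K)$ is a ground model of $G=\bigcup_n G_n$.

An Instantiation for $(J,K)$ is justified by finitely many terms of $G$, literals of $K$, and equations and disequations true in $J$. This includes the choice of representatives, since $G$ uses finitely many symbols and so has finitely many terms of each generation. The same justification is thus available in some round, and the conclusion is in $G$. By Lemma~\ref{lem:solver} and Theorem~\ref{thm:main}, $T\cup G_0$ is satisfiable.
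\end{proof}

Often a theory that is already saturated needs no new clauses in $Q$. Call $T$ \emph{ordinarily saturated} if, for every state $M$, the conclusion of each $M$-instance of one of the first five rules from $T$ is implied by members of $T_M$ smaller than the main premise. No facts of $M$ are involved here. This is saturation up to standard redundancy, with the names as additional constants.

\begin{corollary}\label{cor:plain}
Let $T$ be ordinarily saturated. Let $P$ consist of the conclusions of those Abstraction inferences from $T$ that have an $M$-instance for some $M$. If these are all trigger clauses, then $(P,T)$ saturates $T$, and $P$ is sound and complete. They are all trigger clauses in each of the following cases.
\begin{enumerate}
\item Each clause has just one variable, and no constants or nullary predicates.
\item All sorts are free, and in each clause either the selected literals together contain all variables, or nothing is selected and each maximal literal contains all variables.
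\end{enumerate}
\end{corollary}

\begin{proof}
(S1) is trivial. (S2) holds for the first five rules by assumption, and for Abstraction because its conclusions are in $P$. In the two listed cases, the conditions added by Abstraction contain all variables of the conclusion.
\end{proof}

For Example~\ref{ex:unit} this gives $s(X)\to Y\tr g(Y,X)$ and $g(X,X)\tr\bot$. The appendix has examples with several variables.

We now compare with \cite{LM}, where there is one free sort. There $\Sel(C)\subseteq C$ may contain positive literals, and Resolution and Factoring act on selected literals of non-ground clauses. A set $S$ is saturated if each conclusion is a tautology or is subsumed in $S$. Maximality refers to a stable atom ordering, and we let $\succ$ be a well-ordering that extends it on ground atoms.

Call a set $B\subseteq\Sel(C)$ of literal occurrences \emph{blocked} if $B=\Sel(C)$, or if $\Sel(C)-B$ contains no negative literal and omits a maximal literal of $C-B$. The function $\Sel$ is \emph{valid} in the sense of \cite{LM} exactly when every blocked set contains all variables of its clause. Theorem 1 and Corollary 1 of \cite{LM} assert that $\Sel(C)$ is then a complete trigger. The following variant of their Example 5 shows that this can fail.

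\begin{example}\label{ex:gap}
Order atoms by $r\succ q\succ p$, and select the underlined literals:
\[ \underline{\neg p(X)}\vee\neg q(X) \qquad p(X)\vee\underline{\neg q(X)} \qquad
\neg p(X)\vee\underline{q(X)} \qquad \underline{p(X)}\vee q(X)\vee\underline{\neg r(X)} \]
The selection is valid, since only the empty set omits the variable and it is never blocked. Both resolvents are tautologies, and there are no factors. Adding $r(a)$ makes the set unsatisfiable. Yet the model $\{r(a)\}$ matches none of the triggers $\Sel(C)$.
\end{example}

The correction is to make every blocked set a trigger. When $\Sel(C)$ is the only blocked set of each clause, the next corollary gives the completeness claim of \cite{LM}.

\begin{corollary}\label{cor:LM}
Let $S$ be saturated in the sense of \cite{LM}, with $\Sel$ valid and $\bot\notin S$. Let $M_0$ be a consistent set of ground literals that meets every ground clause of $S$. Suppose it also meets $C\theta$ whenever $C\in S$ is non-ground and $M_0$ contains the complements of $B\theta$ for a blocked set $B$ of $C$. Then $M_0$ extends to a model of $S$.
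\end{corollary}

\begin{proof}
Write $\overline B$ for the set of complements of $B$. Let $P$ consist of the ground clauses of $S$ and all $\overline B\tr C$ with $B$ blocked. These are trigger clauses by validity, and $M_0$ is $P$-closed. For each non-ground $C\in S$ and each $B\subseteq C$ such that $B\cap\Sel(C)$ is not blocked, put a copy of $\overline B\tr C-B$ into $Q$. Its body is nonempty. Select in it the negative literals of $\Sel(C)-B$. We show that $(P,Q)$ saturates $S$.

Let $M$ be $P$-closed, let $C\in S$, and let $C\theta$ be ground. Taking for $B$ the literals whose instances are false in $M$, we see that
\begin{equation}\tag{$**$}
\text{either $\models_M C\theta$, or deleting from $C\theta$ the literals false in $M$ gives a member of $Q_M$.}
\end{equation}
This gives (S1). Abstraction enlarges $B$, so its conclusion is in $Q$ or follows from a member of $P$ whose constraint is included in its own. Either way (S2) holds.

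For Resolution and Factoring, note that an eligible literal of $\overline B\tr C-B$ lies in $\Sel(C)$. This is clear if something is selected. Otherwise, put $B_0=B\cap\Sel(C)$. Since $B_0$ is not blocked, all maximal literals of $C-B_0$ lie in $\Sel(C)-B$. So a literal whose instance is largest in $(C-B)\theta$ is also largest in $(C-B_0)\theta$, and lies in $\Sel(C)$.

An $M$-instance with conclusion $D$ therefore comes from an inference in $S$, whose conclusion has an instance $E$ consisting of $D$ and literals false in $M$. If $E$ is a tautology, then $\models_M D$. Otherwise a ground instance of a clause of $S$ is contained in $E$. By $(**)$, either $\models_M D$ or a member of $Q_M$ is contained in $D$. That member is smaller than the main premise by Lemma~\ref{lem:rules}. So (S2) holds, and Theorem~\ref{thm:main} applies.
\end{proof}

Lynch and Miner ask whether all clauses implied by smaller clauses may be discarded. Corollary~\ref{cor:plain}(2) says yes for the two kinds of selection in their Proposition 2, namely only negative literals or a single maximum literal. For valid selections in general the answer is no, even after the correction.

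\begin{example}
With $r\succ q\succ p$, consider
\[ \underline{\neg r(Y)}\vee\underline{p(X)} \qquad\qquad \underline{\neg p(X)}\vee q(X). \]
The only blocked sets are the full selections. Each instance of the only resolvent, $\neg r(Y)\vee q(X)$, follows from smaller instances of the two clauses. If it is discarded, the unsatisfiable input $r(a),\neg q(a)$ fires no trigger. Definition~\ref{def:sat} avoids the problem, because $r(Y)$ moves into the constraint and no longer counts in the ordering.
\end{example}

Finally, let $T'$ be a specialized theory, such as linear integer arithmetic. Assume that its sorts are equality sorts, and that its function and predicate symbols occur in neither $T$ nor $P$. They may occur in the input. Call a theory \emph{stably infinite} if every finite set of ground literals satisfiable in it has a model of the theory in which all sorts of $T'$ are infinite.

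\begin{corollary}\label{cor:comb}
Let $(P,Q)$ saturate $T$, with $P$ finite, and let $T'$ be stably infinite. Suppose that $T$ is stably infinite, or that in each member of $P$ every variable occurs in a condition other than a $\dis$-condition. If the solver answers ``satisfiable'' with a ground model $(J,K)$ such that $J\models T'$, then $T\cup T'\cup G_0$ is satisfiable.
\end{corollary}

\begin{proof}
The final state $M$ is finite and $P$-closed. It has an extension satisfying $T$ in which the sorts of $T'$ are infinite. Under the first hypothesis, this follows from Theorem~\ref{thm:main} and stable infiniteness. Under the second, add infinitely many unused names of each equality sort to $M$. This creates no new instance of $P$, so the state stays closed and Theorem~\ref{thm:main} applies.

The structure $J$ shows that $M$ also has an extension satisfying $T'$, and we may take the sorts of $T'$ to be infinite there too. We finish with the Nelson--Oppen argument \cite{NO}. Take both extensions to be countable. The names of $M$ are distinct in both, so on each sort of $T'$ there is a bijection that respects them. Transfer the symbols of $T'$ along these bijections. The result is an extension of $M$ that satisfies $T\cup T'$, and it satisfies $G_0$ by Lemma~\ref{lem:solver}.
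\end{proof}

\section{Decision Procedure and Complexity Results}

In this section all sorts are equality sorts. Without equality, selecting a single maximum literal in each clause of a finite saturated theory gives a decision procedure \cite{LM}. One ground equation is enough to destroy this.

\begin{example}\label{ex:undec}
Take a two-counter machine whose halting problem on inputs $(n,0)$ is undecidable \cite{Minsky}. Encode its increments, decrements and zero tests by clauses such as
\begin{gather*}
\neg p_i(f(f(Z)),X,Y)\vee p_j(Z,s(X),Y), \qquad
\neg p_i(f(f(Z)),s(X),Y)\vee p_j(Z,X,Y),\\
\neg p_i(f(f(Z)),0,Y)\vee p_j(Z,0,Y),
\end{gather*}
and add $\neg p_{\mathit{halt}}(Z,X,Y)$. With unit weights, the negative literal is the maximum of each clause, so the theory is ordinarily saturated. Consider the input $f(a)\approx a$, $p_{\mathit{start}}(a,s^n(0),0)$. If the machine halts, the input is unsatisfiable modulo the theory. Otherwise the reachable configurations give a model on the natural numbers, with $f$ the identity. So no decision procedure exists.
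\end{example}

We therefore use a different criterion, modelled on weak acyclicity \cite{FKMP}. A \emph{ranking} gives each operator $f$ of $P$ a positive integer $\rho(f)$, and each of its argument places a natural number $\rho(f,i)<\rho(f)$. In a trigger clause, a term $f(\bar t)$ has rank $\rho(f)$, and a variable of flat sort has rank $0$. For any other variable $X$, collect the number $\rho(f,i)$ for each condition in which $X$ is the $i$th argument of $f$, and $\rho(f)$ for each condition $f(\ldots)\to X$. The rank of $X$ is the least of these numbers, or $\infty$ if there are none.

We call $P$ \emph{ranked} if there is a ranking such that, for each subterm $f(t_1,\dots,t_n)$ of a body, every $t_i$ has rank at most $\rho(f,i)$. The sets computed for Examples~\ref{ex:unit} and~\ref{ex:hard} are ranked, since their bodies have no operators.

\begin{theorem}\label{thm:ranked}
Let $(P,Q)$ saturate $T$, where $P$ is fixed, finite, sound and ranked. Then every run of the solver halts with the correct answer, after a number of rounds and instances polynomial in the size of $G_0$. Ground satisfiability modulo $T$ is in NP. If $G_0$ and the clauses $\neg H\vee C$ for $H\tr C\in P$ are Horn, the solver can be run in polynomial time.
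\end{theorem}

\begin{proof}
We maintain two invariants. Each term of $G$ that is not an input term has an operator of $P$ at its root. In each term $f(\bar t)$ of $G$ with $f$ an operator of $P$, the generation of $t_i$ is at most $\rho(f,i)$, so that of $f(\bar t)$ is at most $\rho(f)$. Both hold initially.

In an Instantiation, $X\hat\theta$ is a term of $G$ whose generation is at most the rank of $X$. For a flat sort this holds because all its terms are input terms. Otherwise, if the rank is finite, the condition that determines it exhibits a term of at most that generation in the class of $X\theta$, and representatives have least generation. A new term is an instance of a term $f(\bar t)$ of the constraint or the body. In both cases $t_i$ has rank at most $\rho(f,i)$, so the invariants follow by induction on terms.

Generations are thus bounded by a constant. Let $n_k$ count the terms of generation at most $k$ that ever occur. Then $n_{k+1}\le n_0+c\,n_k^{\,a}$, where $c$ is the number of operators of $P$ and $a$ is their greatest arity. So there are polynomially many terms, each of polynomial size, and polynomially many instances. Every round but the last adds an instance. The answer is correct by Corollary~\ref{cor:solver}.

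For membership in NP, guess the classes and the set $K$ in each round. In the Horn case all clauses stay Horn. Ground Horn clauses with equality are decided in polynomial time by forward chaining with congruence closure, which also yields a model \cite{Gallier}.
\end{proof}

We now give a class for which all hypotheses can be met automatically. A clause is \emph{guarded} if
\begin{enumerate}
\item each non-variable term in it has the form $f(X_1,\dots,X_n)$ with $n\ge1$, where the $X_i$ include all variables of the clause, and
\item if it has two or more variables, it has a literal $\neg p(Y_1,\dots,Y_k)$, called a \emph{guard}, where the $Y_i$ include all its variables.
\end{enumerate}
Such clauses contain no constants. They arise as clause forms of sentences of the guarded fragment with equality, and the closure argument below follows Ganzinger and de Nivelle \cite{GdN}. The ground input remains arbitrary.

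\begin{theorem}\label{thm:guarded}
From a finite set $T$ of guarded clauses with equality, one can compute a finite pair $(P,Q)$ that saturates $T$ under a suitable ordering and selection, with $P$ sound and ranked. Hence the solver decides ground satisfiability modulo $T$, with polynomially many instances for fixed $T$. If $T$ is fixed and both $T$ and the input are Horn, it can be run in polynomial time.
\end{theorem}

\begin{proof}
Use a lexicographic path ordering with operators above non-nullary predicates, these above nullary predicates, and these above names. Select one guard in each operator-free clause with at least two variables, and nothing elsewhere. We \emph{normalize} clauses by deleting duplicate literals and literals $X\not\approx X$, and by dropping clauses that contain $X\approx X$. This preserves meaning and guardedness, and does not enlarge instances.

Consider an $M$-instance of a normalized guarded clause. Each eligible predicate atom, and each largest side of an eligible equation or disequation, contains all variables of the clause, and it contains an operator if the clause does. Indeed, an operator term contains all variables, so it exceeds every operator-free term and atom of its clause. An operator-free clause either has a selected guard, or has at most one variable and no equational literals.

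It follows that every Abstraction that has an instance yields a trigger clause. We put these into $P$. Any operator term left in such a body has its arguments among those of the condition $f(\bar X)\to Y$. So $P$ is ranked, by $\rho(f,i)=0$ and $\rho(f)=1$.

Next we show that the other five rules preserve guardedness, for inferences that have an instance. Within one clause, a variable cannot be unified with an operator term, because it occurs in that term. So in Factoring, Equality Resolution and Equality Factoring, $\sigma$ only identifies variables. The same holds in Superposition, which unifies some $f(\bar X)$ with some $f(\bar Y)$. For Resolution there are three cases.

\textbf{Case 1:} Neither premise has an operator. The side premise has at most one variable, since nothing is selected in it. So the conclusion is operator-free and has at most one variable.

\textbf{Case 2:} Both premises have operators. Under a ground unifier, let $d_i$ be the greatest depth of the image of a variable of the $i$th premise. Each operator term of that premise gets depth $d_i+1$, and this is the greatest depth of an argument of the resolved atom. So $d_1=d_2$. Hence no variable is unified with an operator term, and $\sigma$ only identifies variables.

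\textbf{Case 3:} Exactly one premise has operators. Repeated variables in the operator-free atom force some arguments of the other atom to be unified, which only identifies variables. The variables of the operator-free premise are then mapped to the resulting arguments. No nesting of operators arises.

Thus, in any of the five rules, if a premise $C$ has an operator, then $\sigma$ maps its variables onto a set $V$ of variables. All variables of the conclusion lie in $V$, and each of its operator terms has exactly the members of $V$ as arguments. If $|V|\ge2$, then $C$ has a guard. This guard is not eligible, so it survives as a guard of the conclusion. If no premise has an operator, we are in Case 1, or we are factoring a clause with at most one variable. In all cases the conclusion is guarded.

The number of variables in a guarded clause is at most one or at most the greatest predicate arity. So up to renaming there are finitely many normalized guarded clauses over the symbols of $T$. We compute $Q$ by normalizing $T$ and closing under the five rules with normalization, putting $\bot$ into $P$ if it appears. The argument above used the ordering only through the properties of eligible literals listed in the second paragraph. So it is enough to perform the inferences that respect the selection and act on literals and sides with those properties, and this is effective.

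The resulting pair saturates $T$, and $P$ is sound by Lemma~\ref{lem:rules}. All rules preserve Horn clauses, with constrained clauses read as $\neg H\vee C$. Theorem~\ref{thm:ranked} gives the rest.
\end{proof}

\section{Related Work}

The idea of taking triggers from a saturation is due to Lynch and Miner \cite{LM}. Step (b) of Abstraction performs, on the non-ground level, the filtering in their proof. The closest work with equality is that of Han and Lynch \cite{HL}. They prove completeness for unit equations and disequations, and they attach ground conditions to derived equations. Their unification and ordering are taken modulo the ground model, so the saturation depends on the input. Ours handles arbitrary clauses and is done once for all inputs. Their method may stop on a particular input even when our saturation is infinite.

The five standard rules, the redundancy criterion and the model construction come from Bachmair and Ganzinger \cite{BG}. Saturating a theory against generic flat ground equations, with variables that stand for constants, is the schematic saturation of Lynch and Morawska \cite{LMo}, which builds on the rewriting approach \cite{ARR}. Schematic saturation has also been used to prove stable infiniteness \cite{KRRT}, as in Corollary~\ref{cor:comb}. It predicts the behavior of a Superposition prover that is later run on the input. We keep the assumed facts as constraints and turn them into triggers, so that only instantiation is needed later. Moving subterms into constraints also resembles hierarchic superposition \cite{BGW}.

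Basin and Ganzinger \cite{BaG} relate saturation under ordered resolution to locality. Horbach and Sofronie-Stokkermans \cite{HS} use saturation and constrained clauses to obtain finite local axiomatizations. Our definition of completeness is an embedding property for partial models, of the kind used for local theories \cite{G01,SS}. Bansal et al.\ \cite{Bansal} decide local theory extensions by $E$-matching, taking locality as given.

Dross et al.\ \cite{Dross} obtain decision procedures from axioms with triggers, where the user proves completeness and termination. Ge, Garcia and Summers \cite{GGS} give a model for proving termination of $E$-matching. Model-based instantiation \cite{GdM} and enumerative instantiation \cite{RBF} achieve completeness results without triggers.

Decidability of guarded clauses with equality is known \cite{GdN}. Saturating a theory in advance to obtain rules for ground data is also the idea behind the reduction of description logics to disjunctive Datalog \cite{HMS}. What Theorem~\ref{thm:guarded} adds is a computed set of triggers with which $E$-matching decides every ground input, including inputs that contain the function symbols of the theory.

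\section{Conclusion}

Saturation under Superposition and Abstraction characterizes the complete sets of trigger clauses for first-order theories with equality. It needs no validity condition on the selection, and it allows the full redundancy criterion. When the saturation is finite, a solver that runs out of matches may answer ``satisfiable''. For ranked triggers, and in particular for those computed from guarded clauses, the solver always halts.

In general the saturation need not terminate, and Example~\ref{ex:undec} shows that ordinary saturation cannot guarantee a decision procedure. We have not treated axioms that contain symbols of a specialized theory, and we have not implemented the calculus. Both are natural next steps, as is finding further classes with finite saturations.

\appendix

\section{List and Array Theories}

The theories in the appendices are known to be decidable. They show how Corollary~\ref{cor:plain} and Theorem~\ref{thm:ranked} supply complete and terminating triggers without an argument specific to the theory. All sorts are equality sorts, and nothing is selected.

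The list axioms $car(cons(X,Y))\approx X$ and $cdr(cons(X,Y))\approx Y$ have only trivial overlaps. Abstraction gives
\[ cons(X,Y)\to Z\tr car(Z)\approx X \qquad\qquad cons(X,Y)\to Z\tr cdr(Z)\approx Y. \]
These are ranked by $\rho(cons,i)=0$, $\rho(cons)=\rho(car,1)=\rho(cdr,1)=1$ and $\rho(car)=\rho(cdr)=2$.

For arrays without extensionality, take distinct sorts of arrays, indices and elements, with the axioms
\[ rd(wr(A,I,E),I)\approx E \qquad\qquad I\approx J\vee rd(wr(A,I,E),J)\approx rd(A,J). \]
Every Superposition conclusion contains a literal $t\approx t$, and the other four standard rules have no instances. Abstraction gives
\[ wr(A,I,E)\to B\tr rd(B,I)\approx E \qquad\quad wr(A,I,E)\to B\tr I\approx J\vee rd(B,J)\approx rd(A,J). \]
The index sort is flat, so both are trigger clauses. They are ranked as for lists, with $wr$ in place of $cons$ and $rd$ in place of $car$.

\section{Set Theory}

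Take the eight clauses of \cite[Appendix B]{LM} that define membership in unions, intersections and complements, with distinct sorts of elements and sets. The largest literal of each clause is the one that contains the operator, and all resolvents on these literals are tautologies. Abstraction gives eight clauses, for example
\[ union(X,Y)\to Z\tr \neg mem(E,Z)\vee mem(E,X)\vee mem(E,Y). \]
The element sort is flat, so they are trigger clauses. Their bodies have no operators, so they are ranked. The solver is therefore a decision procedure for these eight axioms, even when the input has equations between sets. For instance, it refutes $a\approx comp(a)$, an input on which no trigger containing $mem$ can fire.

\end{document}
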